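# A Lower Bound on Generations in Distribution-Free Evolution

Claude

*Autonomous unpublished manuscript*

## Abstract

A lineage can search for a mechanism by taking many generations, by trying many variants in each generation, or by testing each variant on many experiences. In Valiant's model, monotone conjunctions of $n$ variables evolve over the uniform distribution to performance $1-\varepsilon$ in $O(n\log(n/\varepsilon))$ generations. Feldman showed that if one process must succeed for all distributions, then the product of the three resources is superpolynomial. We prove lower bounds for such a process on the number of generations alone. If the population and sample sizes are quasi-polynomial, of any degree, then reaching performance $1-1/n$ takes $n^{\Omega(\log n/(\log\log n)^2)}$ generations. If they and $1/\varepsilon$ are at most $\exp(n^{1/80})$, then more than $(\varepsilon n)^{-1/2}$ generations are needed. Both bounds hold for every representation, with initialization and with unlimited computation. As in the original model, performance is correlation with the ideal function, each variant is scored on its own sample, and one variant survives each generation.

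## 1 Introduction

The resources available to evolution are very unequal. A population may be enormous, and its members may accumulate a vast number of experiences. All of this happens in parallel, whereas generations must follow one another. It is therefore natural to ask whether a mechanism that is out of reach for a modest population can evolve quickly in a much larger one, or under much finer selection.

Valiant's theory [1] makes the question precise. Its main positive result, Theorem 5.1 of [1], is that monotone conjunctions evolve over the uniform distribution in $O(n\log(n/\varepsilon))$ generations, with polynomial population size $p$ and sample size $s$. Valiant asked whether significant classes can evolve for all distributions. For conjunctions Feldman [2] gave a negative answer. His bound implies that, for $\varepsilon=1/n$, a process running for $g$ generations must have $gps\ge n^{\Omega(\log n)}$. It says nothing about $g$ once $p$ or $s$ exceeds that threshold. Indeed his hard family has only $n^{O(\log n)}$ targets, and a population of that size can try all of them at once. It remained possible that Valiant's generation bound would extend to all distributions at the price of a quasi-polynomial population.

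This paper excludes that possibility. For $\varepsilon=1/n$ we show that the number of generations is superpolynomial whenever

$$p,\ s\le \exp\big(2^{o(\sqrt{\log n})}\big).$$

For quasi-polynomial $p$ and $s$ it is $n^{\Omega(\log n/(\log\log n)^2)}$. Thus, apart from the $\log\log n$ factors in the exponent, the bound known for the product holds for $g$ by itself. A second result allows $p$, $s$ and $1/\varepsilon$ to be as large as $\exp(n^{1/80})$. It shows that even then the logarithmic dependence on $1/\varepsilon$ in Valiant's theorem must give way to a polynomial one.

These bounds are not explained by the amount of information to be acquired. A monotone conjunction is described by $n$ bits, and the choice of a survivor can convey $\log_2 p$ bits, so counting gives a bound of at most about $n/\log_2 p$. The delay comes from the unknown distribution, whose irregularities can decide the outcome of selection for a very long time.

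Earlier work on the number of generations has mostly concerned upper bounds. Diochnos and Turán [3] sharpened the analysis over the uniform distribution. Feldman [4] showed that evolvability is equivalent, up to polynomial factors, to learning from correlational statistical queries. Kanade [5] obtained speedups in a different model that has recombination. Lower bounds on interaction are known for statistical query algorithms that ask all their questions in advance [6, 7]. We know of no earlier superpolynomial bound on the generations needed for conjunctions that holds for arbitrary quasi-polynomial population and sample sizes.

Our proof borrows three ideas. The first is that of choosing a distribution under which a conjunction resembles a constant, which is Feldman's [2]. The second is that heavy-tailed random scaling prevents the $L_1$ norm from contracting, which comes from the study of sketching [8, 9]. The third is the decomposition of rectangles used in lifting theorems for communication complexity [10, 11]. The new ingredients are a convexity argument that bounds generations while depending only logarithmically on $p$ and $s$, and a family of targets that meets its requirements.

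## 2 Signal and Background

Conditions are points of $X_n=\{-1,1\}^n$. A *hypothesis* is a function $h:X_n\to[-1,1]$, regarded as a randomized Boolean function with expectation $h$. Deterministic hypotheses are a special case.

**Definition 2.1** *For an ideal function $f:X_n\to\{-1,1\}$ and a distribution $D$, the* performance *of $h$ is*

$$\mathrm{Perf}_f(h,D)=\sum_x f(x)h(x)D(x).$$

*An* empirical performance *is the average, over independent samples $x$ from $D$, of $f(x)$ times the Boolean output of $h$ on $x$.*

We work with monotone disjunctions. Replacing every function $h(x)$ by $-h(-x)$, and $D(x)$ by $D(-x)$, transfers all the results to monotone conjunctions.

The hard distributions have two main parts. The *signal* is spread thinly over many conditions. It gives appreciable weight to the conditions on which the target is false, but is balanced so that hypotheses chosen without knowledge of the target almost never register this. The *background* consists of a long list of random conditions on which the target is true, the $i$-th having weight roughly proportional to $1/i$.

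The background is there to defeat fine selection. An evolving hypothesis can avoid the heaviest points of the list by varying only on a small region. But this reduces the signal in proportion, and the region still contains lighter points that mask what is left. Because the background is fixed, selection can gradually learn about it. The task is to show that it learns too slowly.

## 3 Definition of an Evolution Process

We use a definition more generous than that of [1], since this only strengthens a lower bound.

**Definition 3.1** *A* $(g,p,s)$-process *starts from a hypothesis $r_0$ of its own choice and runs for $g$ generations. In each generation it lists at most $p$ hypotheses, including the current one $r$. It assigns them positive probabilities, and chooses a tolerance $t\ge0$ and a sample size at most $s$. These choices may be arbitrary functions of its random coins and of the earlier survivors.*

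*Each listed $h$ receives an empirical performance $v(h)$ on its own independent sample. It is* beneficial *if $v(h)\ge v(r)+t$, and* neutral *if it is not beneficial but $v(h)\ge v(r)-t$. The survivor is drawn, in proportion to the assigned probabilities, from the beneficial hypotheses if there are any, and otherwise from the neutral ones. The last survivor is $r_g$.*

Everything below also applies to the multiplicative thresholds $(1\pm t)v(r)$ of Definition 3.2 of [1], where the survivor is drawn from the whole list if both sets are empty. It applies as well to evolution with optimization, where the survivor is drawn from the hypotheses within $t$ of the best.

**Definition 3.2** *A process* fails at accuracy $\varepsilon$ *on a class if, for some $f$ in the class and some distribution $D$, we have $\mathrm{Perf}_f(r_g,D)\le1-\varepsilon$ with probability at least $0.9$.*

We next isolate the properties of selection that we need. A *box* is a product of intervals, which may be unbounded.

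**Definition 3.3** *A* selection tree *is a tree of depth $g$ in which each leaf carries a hypothesis, and each internal node carries at most $p$ hypotheses, called its* tests. *The possible vectors of real values of these tests are partitioned into at most $(4ps)^2$ boxes, one for each child. Thus an assignment of values to all the tests determines a leaf. Tests at different nodes are regarded as distinct.*

**Proposition 3.1** *For every $(g,p,s)$-process there is a random selection tree such that the following hold for all $f$ and $D$.*

*(i) If each test is given its true performance as its value, then the hypothesis at the resulting leaf is distributed as $r_g$.*

*(ii) Adding to these values independent centered Gaussians of standard deviation at most $\tau$ changes the leaf with probability at most $gps\tau$.*

**Proof** Fix the coins of the process. For a test with value $z$ and sample size $s'$, draw $U_1,\dots,U_{s'}$ independently and uniformly from $[-1,1]$, and let $v$ be the average of $\mathrm{sign}(z-U_i)$. When $z$ is the true performance, this $v$ has the law of the empirical performance. For fixed $U_i$ it is nondecreasing in $z$.

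Also order each list by independent exponential random variables whose rates are the assigned probabilities. The first member of any subset is then a correctly weighted draw from that subset.

With all these choices fixed, let the outcome of a generation consist of $v(r)$, the survivor, and whether the survivor was beneficial, neutral or neither. There are at most $3p(s+1)$ outcomes. Each confines the value of each test to an interval, and so is a box. For optimization, take instead the best empirical value, the first test attaining it, and the survivor. This gives at most $p^2(s+1)$ boxes. Part (i) follows.

For (ii), the leaf changes only if some $U_i$ on the original path lies between a value and its perturbation. There are at most $gps$ such comparisons, and each changes with probability at most $\tau$. ■

## 4 Limits to Selection

We first describe what is required of the signal. Let $\Omega$ be a finite set whose members are identified with points of $X_n$, repetitions being allowed. Let $\Sigma$ be a finite set indexing targets. Throughout, $x\in\Omega$ and $S\in\Sigma$ are independent and uniform. A *rectangle* is a set $\Omega'\times\Sigma'$ with $\Omega'\subseteq\Omega$ and $\Sigma'\subseteq\Sigma$. The integer $b$ is always assumed to exceed a suitable absolute constant.

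**Definition 4.1** *Let $e^{-2b}\le\eta\le1$ and $e^{-b}\le\delta\le1$. A* $(b,\eta,\delta)$-concealed family *assigns to each $S\in\Sigma$ a nonempty monotone disjunction $f_S$ and a function $\psi_S:\Omega\to\mathbb R$ such that:*

*(i) For every $S$, we have $f_S(1+\psi_S)\ge0$ on $\Omega$, $\ \mathbf E_x\psi_S=0$, and $\mathbf E_x|1+\psi_S|=1+2\eta$.*

*(ii) For every $S$, $\ \Pr_x[f_S(x)=-1]\le e^{-12b}$.*

*(iii) For every rectangle $\Gamma$,*

$$-\min(\delta,\eta/4)\Pr(\Gamma)-e^{-10b}\ \le\ \mathbf E_{x,S}[\psi_S(x)\mathbf 1_\Gamma]\ \le\ \delta\Pr(\Gamma)+e^{-10b}.$$

Thus the density $|1+\psi_S|$ puts weight $\eta$ on the rare conditions where $f_S$ is false. Yet on every large rectangle the average of $1+\psi_S$ is about $1$.

The next proposition is the geometric core of the argument. We write $\gamma$ for standard Gaussian measure and $|\cdot|$ for Euclidean length. Neither the dimension nor the number of inequalities enters the bounds.

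**Proposition 4.1** *Let $B\ge1$, and let $K=\{y:\langle a_j,y\rangle\le t_j\text{ for all }j\}$, where the $a_j$ are finitely many nonzero vectors. Suppose $\gamma(K)\ge e^{-B}$. Then some subspace $V$, spanned by at most $B+1$ of the $a_j$, has the following property.*

*Fix an orthonormal basis of $V$. Call its members, and the projections $a_j^\perp$ of the $a_j$ onto $V^\perp$, the* critical vectors. *If $0\le\kappa\le1/(1000B)$, and $\Lambda$ is a linear functional with $|\Lambda(a)|\le\kappa|a|$ for every critical vector $a$, then*

$$\gamma\{y:(1-6\kappa)\langle a_j,y\rangle+\Lambda(a_j)\le t_j\text{ for all }j\}\ \ge\ 0.98\,\gamma(K).$$

**Proof** Let $\bar y=\mathbf E[y\mid K]$, and let $s_j=t_j-\langle a_j,\bar y\rangle>0$. By Jensen's inequality,

$$e^{|\bar y|^2}\le\mathbf E[e^{\langle\bar y,y\rangle}\mid K]\le e^{B+|\bar y|^2/2},$$

so $|\bar y|\le\sqrt{2B}$.

Select vectors greedily. As long as some $a_j$ is at distance more than $6s_j$ from the span of those already selected, select it. Suppose that $L$ vectors are selected, and let $V$ be their span. Then $|a_j^\perp|\le6s_j$ for all $j$.

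To bound $L$, assume $L\ge1$ and consider $T_j=(t_j-\langle a_j,y\rangle)/s_j$ for the selected $j$. Under $\gamma$, each of these has standard deviation more than $6$ conditionally on its predecessors. Hence their joint density is at most $(6\sqrt{2\pi})^{-L}$. Conditionally on $K$, they are nonnegative and have mean $1$. Markov's inequality therefore gives

$$\frac{\gamma(K)}2\le\gamma\Big\{T_j\ge0\text{ for all selected }j,\ \sum T_j\le2L\Big\}\le\frac{(2L)^L}{L!}(6\sqrt{2\pi})^{-L}\le e^{-L}.$$

It follows that $L\le B+1$.

Let $u\in V$ satisfy $\langle a,u\rangle=\Lambda(a)$ for all $a\in V$. Then $|u|\le\kappa\sqrt{2B}$. Writing $\zeta=6\kappa$, we have for every $j$

$$\Lambda(a_j)=\langle a_j,u\rangle+\Lambda(a_j^\perp)\le\langle a_j,u\rangle+\zeta s_j.$$

Put $\Delta=(\zeta\bar y-u)/(1-\zeta)$, so that $|\Delta|\le8\kappa\sqrt{2B}$. For $y\in K$,

$$(1-\zeta)\langle a_j,y+\Delta\rangle+\Lambda(a_j)\le(1-\zeta)t_j+\zeta\langle a_j,\bar y\rangle+\zeta s_j=t_j.$$

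So the set in the statement contains $K+\Delta$. By Jensen's inequality again,

$$\gamma(K+\Delta)=\int_Ke^{-\langle y,\Delta\rangle-|\Delta|^2/2}\,d\gamma\ \ge\ \gamma(K)e^{-\langle\bar y,\Delta\rangle-|\Delta|^2/2}\ \ge\ \gamma(K)e^{-17\kappa B}\ \ge\ 0.98\,\gamma(K).\quad■$$

**Theorem 4.1** *Suppose that a $(b,\eta,\delta)$-concealed family exists on $n$ variables, that $4ps\le e^b$, and that*

$$g\le10^{-4}\,b^{-5/2}\,\delta^{-1/2}.$$

*Then every $(g,p,s)$-process fails at accuracy $\eta/8$ on monotone disjunctions.*

**Proof** Set

$$M=\lceil e^{10b}\rceil,\qquad H=\sum_{i\le M}\frac1i\le11b,\qquad \sigma=\frac1{5bH},\qquad\tau=e^{-3b},$$

$$B=3bg,\qquad m=100bB,\qquad\kappa=\frac{2m\delta}{\sigma}.$$

Then $\kappa B\le99000\,b^5g^2\delta<1/1000$. Also $g\le e^b$. A selection tree therefore has at most $e^{2bg}$ leaves, and at most $pg\le e^{2b}$ tests on any path.

We first choose the target and the distribution at random. Take $S\in\Sigma$ and $x_1,\dots,x_M\in\Omega$ uniformly, and take standard Gaussians $y_1,\dots,y_M$, all independently. Put

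$$\omega_i=\sigma\,\frac{5b+(1-6\kappa)y_i}{i}.$$

Call this choice *valid* if $f_S(x_i)=1$ and $|y_i|\le5b$ for all $i$. By (ii) and the Gaussian tail bound, it is valid except with probability at most $e^{-b}$. For a valid choice, $\omega_i\ge0$ and $\sum\omega_i\le2$.

The target is $f_S$. For a valid choice, $D$ gives weight $|1+\psi_S(x)|/(8|\Omega|)$ to each $x\in\Omega$, and a further weight $\omega_i/8$ to each $x_i$. These weights total at most $5/8$. The remainder goes to the all-ones point $x^*$, where $f_S=1$.

For a hypothesis $h$ let $\phi_h=(h-h(x^*))/8$, so that $|\phi_h|\le1/4$. By (i),

$$\mathrm{Perf}_{f_S}(h,D)=\frac{\mathbf E_xh+(7-2\eta)h(x^*)}8+\mathbf E_x[\psi_S\phi_h]+\sum_i\omega_i\phi_h(x_i).\tag{1}$$

Now draw the tree of Proposition 3.1, independently of the above, and condition on it. Index its tests by $j$, and write $\phi_j$ for the corresponding functions. Extend $(y_1,\dots,y_M)$ to a standard Gaussian vector $y$ that has one extra coordinate for each test. Let $a_j$ be the vector with entry $\sigma\phi_j(x_i)/i$ in coordinate $i\le M$, entry $\sigma\tau$ in the extra coordinate of test $j$, and zeros elsewhere.

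The $a_j$ are linearly independent. Hence there is a linear functional $\Lambda_S$ with $\Lambda_S(a_j)=\mathbf E_x[\psi_S\phi_j]$ for all $j$. By (1) there are numbers $C_j$, depending on the $x_i$ but not on $S$ or $y$, such that for a valid choice

$$C_j+(1-6\kappa)\langle a_j,y\rangle+\Lambda_S(a_j)\tag{2}$$

is the performance of test $j$ plus an independent Gaussian of standard deviation at most $\tau$. We shall compare the values (2), defined for all choices, with the *reference values*

$$C_j+\langle a_j,y\rangle,\tag{3}$$

which do not involve $S$.

For a real vector $\lambda$ indexed by tests, write $a_\lambda=\sum\lambda_ja_j$ and $\phi_\lambda=\sum\lambda_j\phi_j$. Define the norm

$$\|\lambda\|_*=\mathbf E_x|\phi_\lambda|+\tau\|\lambda\|_1.$$

The following claim says that no short combination of tests escapes the background.

**Claim 4.1** *With probability at least $1-e^{-b}$ over $x_1,\dots,x_M$, every $\lambda$ supported on at most $2B$ tests of a single path satisfies $|a_\lambda|\ge\sigma\|\lambda\|_*/(2m)$.*

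To verify this, first fix such a $\lambda$ with $\|\lambda\|_*=1$. If $\tau\|\lambda\|_1\ge1/2$, the extra coordinates give $|a_\lambda|\ge\sigma/(2\sqrt{2B})\ge\sigma/m$. Otherwise $\mathbf E_x|\phi_\lambda|\ge1/2$. Since $m|\phi_\lambda|\le m/\tau\le M$ everywhere,

$$\sum_{i\le M}\Pr\big[\,m|\phi_\lambda(x_i)|\ge i\,\big]=\mathbf E_x\big\lfloor m|\phi_\lambda|\big\rfloor\ge m/2-1.$$

These events are independent, and any one of them implies $|a_\lambda|\ge\sigma/m$. So this inequality fails with probability at most $e^{1-m/2}$.

For every $\lambda$ we have $|a_\lambda|\le\sigma\|\lambda\|_1\le\sigma\|\lambda\|_*/\tau$. It therefore suffices, for each support, to have $|a_\lambda|\ge\sigma/m$ on a $\tau/(2m)$-net of the unit sphere of $\|\cdot\|_*$. The usual volume argument gives such a net with at most $(1+4m/\tau)^{2B}\le e^{22bB}$ points. There are at most $e^{2bg}(pg)^{2B}\le e^{5bB}$ supports. The total failure probability is at most $e^{27bB+1-50bB}\le e^{-b}$, and the claim follows.

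Condition on points $x_i$ for which the claim holds. Under the reference values, the set $K$ of vectors $y$ leading to a given leaf is, up to measure zero, a polyhedron whose normals are among the $\pm a_j$ on its path. Call the leaf *likely* if $\gamma(K)\ge e^{-B}$. The other leaves have total reference probability at most $e^{2bg-B}\le e^{-b}$.

Apply Proposition 4.1 to each likely leaf. Up to sign it has at most $2pg$ critical vectors. Each is an $a_\lambda$ with $\lambda$ supported on at most $B+2\le2B$ tests of the path. None of them depends on $S$. Call a likely leaf *good for $S$* if

(a) $|\Lambda_S(a)|\le\kappa|a|$ for each of its critical vectors $a$, and

(b) its hypothesis $h$ satisfies $\mathbf E_x[\psi_Sh]\le\eta$.

**Claim 4.2** *Each likely leaf is good for all but a fraction $e^{-b}$ of the $S\in\Sigma$.*

For (a), fix a nonzero critical vector $a_\lambda$ and put $\phi=\phi_\lambda/\|\lambda\|_1$, so that $|\phi|\le1$. Let $\Sigma'$ be the set of $S$ for which $\mathbf E_x[\psi_S\phi]>\delta(\mathbf E_x|\phi|+\tau)$. Apply (iii) to the rectangles $\{\phi>z\}\times\Sigma'$ and $\{\phi<-z\}\times\Sigma'$, and integrate over $0\le z\le1$. This gives

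$$\delta(\mathbf E_x|\phi|+\tau)\Pr(\Sigma')\le\delta\,\mathbf E_x|\phi|\,\Pr(\Sigma')+2e^{-10b}.$$

Hence $\Pr(\Sigma')\le2e^{-6b}$. The same holds for $-\phi$. For all remaining $S$, Claim 4.1 gives

$$|\Lambda_S(a_\lambda)|\le\delta\|\lambda\|_*\le\kappa|a_\lambda|.$$

Summing over the critical vectors, (a) fails with probability at most $8e^{-4b}$.

For (b), let $\Sigma'$ be the set of $S$ for which it fails. By (i), $\mathbf E_x[\psi_Sh]=-\mathbf E_x[\psi_S(1-h)]$. Apply the lower bound of (iii) to $\{1-h>z\}\times\Sigma'$ and integrate over $0\le z\le2$. This gives

$$\eta\Pr(\Sigma')\le(\eta/2)\Pr(\Sigma')+2e^{-10b}.$$

So $\Pr(\Sigma')\le4e^{-8b}$, and the claim follows.

By Proposition 4.1, a leaf that is good for $S$ has at least $0.98$ times as much probability under the values (2) as under (3). Averaging over the tree, the points and $S$, the values (2) lead to a good leaf with probability at least $0.98(1-3e^{-b})$.

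Discarding invalid choices costs at most $e^{-b}$. By Proposition 3.1(ii), replacing (2) by the true performances costs at most a further $gps\tau\le e^{-b}$. Thus with probability at least $0.9$ the choice is valid and the final hypothesis $h$ satisfies (b). In that event

$$1-\mathrm{Perf}_{f_S}(h,D)\ \ge\ \tfrac18\,\mathbf E_x\big[\,|1+\psi_S|-(1+\psi_S)h\,\big]\ \ge\ \tfrac18(1+2\eta-1-\eta)=\eta/8.$$

By averaging, some fixed valid choice of $f_S$ and $D$ gives this outcome with probability at least $0.9$. ■

## 5 Some Provably Slow Structures

It remains to construct concealed families. To obtain a superpolynomial bound we need $\delta$ to be smaller than every fixed power of $\eta$.

Let $k$ be the power of two with $2500b\le k<5000b$, and put $Q=k^2$ and $q=Q^{16}$. For a length $L$ to be chosen, let $\Omega$ be the set of $L\times q$ tables over the field $\mathbb F_Q$, and let $\Sigma=\{1,\dots,q\}^L$. Thus $S$ points to one entry in each row of $x$, and selects the word

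$$u=(x_{1,S_1},\dots,x_{L,S_L}).$$

For each fixed $S$ this word is uniform on $\mathbb F_Q^L$. For $c\in\mathbb F_Q^L$, let $|c|$ be the number of its nonzero entries, and let $\chi_c(u)=(-1)^{\mathrm{Tr}(c\cdot u)}$ be the corresponding character.

**Definition 5.1** *A nonempty rectangle $\Gamma$ is* regular *if there is a set $J$ of at most $25b$ coordinates such that $u_J$ is constant on $\Gamma$, and $|\mathbf E[\chi_c(u)\mid\Gamma]|\le Q^{-3|c|}$ for every $c$ that vanishes on $J$.*

The following is a form of the density-restoring decomposition of [10, 11]. We include a proof for our parameters.

**Proposition 5.1** *Every rectangle is a disjoint union of regular rectangles and a set of probability at most $2e^{-25b}$.*

**Proof** Let the rectangle be $\Omega'\times\Sigma'$. We remove pieces from $\Sigma'$ for as long as what remains has density at least $e^{-25b}$ in $\Sigma$. At each step choose a maximal $J$ such that some value of $S_J$ has probability at least $q^{-|J|/2}$ in the remaining set. The empty set qualifies, so such a $J$ exists. Remove the piece $\Sigma''$ on which $S_J$ takes that value.

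Since $q^{-|J|/2}\le e^{25b}q^{-|J|}$, we have $|J|\le25b$. By maximality, for every $T$ disjoint from $J$, each value of $S_T$ has probability at most $q^{-|T|/2}$ in $\Sigma''$.

For each piece, partition $\Omega'$ according to the $|J|$ table entries to which $S_J$ points. Discard the parts of density less than $(eQ)^{-25b}$, whose densities total at most $e^{-25b}$. Including the leftover part of $\Sigma'$, we have discarded probability at most $2e^{-25b}$. Each retained part $\Omega''$ has density at least $e^{-Q}$, and $u_J$ is constant on $\Omega''\times\Sigma''$.

Let $c$ have nonempty support $T$ disjoint from $J$, and put $\Phi(x)=\mathbf E_{S\in\Sigma''}\chi_c(u)$. Expand $\Phi^Q$ using independent samples $S^1,\dots,S^Q$ from $\Sigma''$. This shows that $\mathbf E_{x\in\Omega}\Phi^Q$ is the probability that, for every $i\in T$, the pointers $S_i^1,\dots,S_i^Q$ can be matched into equal pairs.

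There are at most $Q^{Q|T|/2}$ systems of matchings. Fix one, and reveal the samples in order. Altogether $Q|T|/2$ pointers must take values prescribed by earlier samples, and this has probability at most $q^{-Q|T|/4}$. As $Q$ is even,

$$\big|\mathbf E_{x\in\Omega''}\Phi\big|\le\big(e^Q\,\mathbf E_{x\in\Omega}\Phi^Q\big)^{1/Q}\le e\,\big(Q^{1/2}q^{-1/4}\big)^{|T|}\le Q^{-3|T|}.\quad■$$

Consequently condition (iii) of Definition 4.1 holds whenever

$$|\psi|\le e^{14b},\quad\text{and}\quad-\min(\delta,\eta/4)\le\mathbf E[\psi\mid\Gamma]\le\delta\ \text{ for every regular }\Gamma.\tag{4}$$

We also use two standard facts.

**Fact 5.1** *(Hoeffding [12]) The mean of $w$ independent $\{0,1\}$-valued random variables exceeds its expectation by at least $z$ with probability at most $e^{-2z^2w}$. The same bound holds for falling short by at least $z$.*

**Fact 5.2** *(Reed and Solomon [13]) If $\ell+w\le Q$, there is an $\ell\times(\ell+w)$ matrix $[\,I\mid A\,]$ over $\mathbb F_Q$ such that every nonzero vector in its row space has at least $w+1$ nonzero entries.*

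**Theorem 5.1** *There is a constant $c_0>0$ such that the following holds for all sufficiently large $n$. Given $p,s\ge1$ and $0<\varepsilon<1$, let*

$$b=\big\lceil\ln(4ps)+\ln n\cdot\ln(1/\varepsilon)\big\rceil,$$

*and suppose that $\ln b\le c_0\sqrt{\ln n}$ and $\varepsilon\le b^{-3}$. Then every $(g,p,s)$-process with*

$$g\le(1/\varepsilon)^{\,c_0\ln n/(\ln b)^2}$$

*fails at accuracy $\varepsilon$ on monotone disjunctions of $n$ variables, and likewise on monotone conjunctions.*

**Proof** The obstacle to a small $\delta$ is that a rectangle can force a few variables of the target to be true. We overcome it by grouping the variables into modules, in such a way that a module that is forced to be on looks different from one that is on by chance.

The hypotheses imply $b\ge\ln n$, so $b$ is large. Set

$$w=\Big\lfloor\frac{\ln n}{132\ln b}\Big\rfloor,\quad d=\Big\lfloor\frac{\ln(1/(32\varepsilon))}{\ln(100b)}\Big\rfloor,\quad\theta=e^{-w/50},\quad\beta=(100b)^{-d},\quad\delta=6\theta^d.$$

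For $c_0$ small enough we have $w\ge800\ln b$, and hence $\theta\le b^{-16}$. We also have $d\ge1$, $\ \beta\ge32\varepsilon\ge e^{-b}$, and $wd\le b$. It follows that $e^{-b}\le\delta\le\beta/16$.

The word $u$ will consist of $N$ *modules*, each having $wk+w\le Q$ coordinates. Multiplying a module by the matrix of Fact 5.2, with $\ell=wk$, gives $wk$ *entries*. For uniform $u$ these are independent and uniform. Each entry depends on one coordinate of its own and on the last $w$ coordinates of the module.

Divide the entries into $w$ *blocks* of size $k$. Fix a subset of $\mathbb F_Q$ of size $Q/k$, and call an entry *active* if it lies in this subset. A module is *on* if every block has an active entry, and *off* otherwise. A module that is on is *plain* if at least $w/2$ of its blocks have exactly one active entry, and *crowded* otherwise. Let $\pi_0,\pi_1,\pi_2$ be the probabilities of off, plain and crowded respectively.

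**Claim 5.1** *(a) $0.63^w\le\pi_1+\pi_2\le0.64^w$, and $\pi_2\le b^{-8}(\pi_1+\pi_2)$.*

*(b) If at most $25b$ coordinates of a module are fixed arbitrarily and the rest are uniform, then the module is plain with probability at most $\theta$.*

For (a), a block has an active entry with probability between $0.632$ and $0.634$. It has exactly one with probability at least $0.367$. Given that the module is on, the blocks are independent, and each has exactly one active entry with probability at least $0.578$. By Fact 5.1 the module is then crowded with probability at most $e^{-w/100}\le b^{-8}$.

For (b), condition also on the last $w$ coordinates. The blocks are now independent. Each has $k'\ge0.99k$ independent uniform entries, the others being fixed. Whatever the fixed entries are, exactly one entry is active with probability at most $(1-1/k)^{k'-1}<0.4$. Fact 5.1 gives the bound $e^{-w/50}=\theta$, and the claim is proved.

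Put $\alpha=\pi_1/\pi_0$ and $N=\lceil13b/\alpha\rceil$. By (a), $0.63^w/2\le\alpha\le\theta$ and $\pi_2\le2b^{-8}\alpha$. Hence

$$N\le2^w,\qquad N\alpha\le14b,\qquad e^{12b}\le(1+\alpha)^N\le e^{14b},\qquad(1-\pi_2)^N\ge1/2.\tag{5}$$

Let $f_S(x)=1$ if and only if some module is on. To express this as a disjunction, introduce a Boolean variable for each choice of a module, one entry in each of its blocks, and pointer values for the $2w$ coordinates on which these entries depend. The variable is true at $x$ if the chosen entries, computed from $x$ using those pointers, are all active. This identifies each table $x$ with a Boolean point, independently of $S$.

Now $f_S$ is the disjunction of the variables whose pointers agree with $S$. The number of variables is

$$Nk^wq^{2w}\le k^{66w}\le b^{132w}\le n,$$

and any unused variables are set to $-1$. Since $\pi_0(1+\alpha)\le1$, we have $\Pr_x[f_S=-1]=\pi_0^N\le e^{-12b}$. This is condition (ii).

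We next construct $\psi$. For a complex number $\xi$, define a function on a module by

$$\rho_\xi=\begin{cases}1+\alpha\xi&\text{if it is off,}\\1-\xi&\text{if it is plain,}\\0&\text{if it is crowded.}\end{cases}$$

Its mean is $1-\pi_2$ for every $\xi$. Let $R_\xi$ be the product of $\rho_\xi$ over the $N$ modules. Then $R_1$ equals $(1+\alpha)^N$ where $f_S=-1$, and vanishes elsewhere.

Take the nodes $\xi_j=j/(14bd)$ for $0\le j<d$. The Lagrange coefficients for extrapolating from them to $1$ are

$$\ell_j=\prod_{i\ne j}\frac{1-\xi_i}{\xi_j-\xi_i}.$$

They sum to $1$, and

$$\sum_j|\ell_j|\le\frac{(28bd)^{d-1}}{(d-1)!}\le e^d(28b)^{d-1}\le\frac1{e\beta}.$$

By (5), $0\le R_{\xi_j}\le e$. Therefore $W=\beta\sum_j\ell_jR_{\xi_j}$ satisfies $|W|\le1$. Define

$$\psi=W-\beta R_1.$$

All the $R_\xi$ have the same mean, so $\mathbf E_x\psi_S=0$. Where $f_S=1$ we have $1+\psi=1+W\ge0$. Where $f_S=-1$ we have $1+\psi\le2-\beta e^{12b}<0$. Thus condition (i) holds with

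$$\eta=\mathbf E_x\big[(\beta R_1-1-W)\mathbf 1_{f_S=-1}\big].$$

This does not depend on $S$, because $u$ is uniform for each $S$. By (5),

$$\beta\ \ge\ \eta\ \ge\ \beta/2-2e^{-12b}\ \ge\ \beta/4.$$

In particular $\eta/8\ge\varepsilon$ and $\delta\le\eta/4$. Also $|\psi|\le1+\beta e^{14b}\le e^{14b}$. By (4), it remains to show that $|\mathbf E[\psi\mid\Gamma]|\le\delta$ for every regular $\Gamma$.

**Claim 5.2** *Let $\Gamma$ be regular and let $U=1/(50b\theta)$. The polynomial $G(\xi)=\mathbf E[R_\xi\mid\Gamma]$ satisfies $|G(\xi)|\le3$ for all $|\xi|\le U$.*

To verify this, substitute the fixed values $u_J$, and expand each factor $\rho_\xi$ in the characters of its remaining coordinates. By regularity, $|G(\xi)|$ is at most the product, over the modules, of

$$\sum_c|\hat\rho_\xi(c)|\,Q^{-3|c|}.\tag{6}$$

Each coefficient has modulus at most the mean of $|\rho_\xi|$ when the remaining coordinates are uniform. By Claim 5.1(b) that mean is at most

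$$1+U\theta+U\alpha\le1+\frac1{25b}.$$

Within a module there are at most $Q^{2j}$ vectors $c$ with $|c|=j$.

For a module that meets $J$, it follows that (6) is at most $(1+1/(25b))(1+2/Q)$. There are at most $25b$ such modules.

For any other module, the constant coefficient is $1-\pi_2\le1$. Moreover $\rho_\xi$ depends only on the entries, so its coefficients are supported on the row space of the matrix of Fact 5.2. Every nonconstant term therefore has $|c|>w$, and (6) is at most $1+4Q^{-w}$. Since $N\le2^w$, we conclude that

$$|G(\xi)|\le e\cdot\exp\big(50b/Q+4(2/Q)^w\big)\le3,$$

as claimed.

By the residue theorem,

$$G(1)-\sum_j\ell_jG(\xi_j)=\frac1{2\pi\mathrm i}\oint_{|\xi|=U}\frac{G(\xi)}{\xi-1}\prod_{j=0}^{d-1}\frac{1-\xi_j}{\xi-\xi_j}\,d\xi.$$

As $U\ge2$, the right side has modulus at most $3U/(U-1)^{d+1}\le6(2/U)^d=6(100b\theta)^d$. Multiplying by $\beta$ gives $|\mathbf E[\psi\mid\Gamma]|\le6\theta^d=\delta$.

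The family is therefore $(b,\eta,\delta)$-concealed. Since $e^{wd/200}\ge b^4$, we have

$$10^{-4}b^{-5/2}\delta^{-1/2}\ge e^{wd/200}.$$

Finally $w\ge\ln n/(264\ln b)$ and $d\ge\ln(1/\varepsilon)/(8\ln b)$. For small enough $c_0$ the result follows from Theorem 4.1. The statement for conjunctions follows by the duality of Section 2. ■

Substituting $\varepsilon=1/n$ gives the bounds stated in the Introduction.

**Corollary 5.1** *Suppose that a $(g,p,s)$-process reaches performance greater than $1-1/n$, with probability at least $1/2$, for every monotone conjunction and every distribution. If $p,s\le\exp(2^{o(\sqrt{\log n})})$, then $g=n^{\omega(1)}$. If $p,s\le\exp((\log n)^{O(1)})$, then $g\ge n^{\Omega(\log n/(\log\log n)^2)}$.*

A simpler family gives a weaker bound over a much larger range of resources.

**Proposition 5.2** *Let $n$ be sufficiently large, let $\varepsilon\le1/n$, and suppose that $p$, $s$ and $1/\varepsilon$ are at most $\exp(n^{1/80})$. Then every $(g,p,s)$-process with $g\le(\varepsilon n)^{-1/2}$ fails at accuracy $\varepsilon$ on monotone disjunctions, and likewise on monotone conjunctions.*

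**Proof** Take $b=\lfloor n^{1/72}\rfloor$, $\ L=13bQ$ and $\delta=16\varepsilon$. Then $4ps\le e^b$ and $e^{-b}\le\delta\le1$. Use one Boolean variable for each position of the table, true when that position holds zero. There are $Lq\le Q^{18}\le b^{72}\le n$ variables. Let $f_S$ be the disjunction asserting that some $u_i$ is zero. Put

$$R=\prod_{i\le L}\frac{\mathbf 1[u_i\ne0]}{1-1/Q},\qquad\psi=\delta(1-R).$$

The function $R$ has mean $1$. It vanishes where $f_S=1$, and lies between $e^{13b}$ and $e^{14b}$ elsewhere. Conditions (i) and (ii) follow, with

$$\eta=\delta-(1+\delta)(1-1/Q)^L\in[\delta/2,\delta].$$

Each factor of $R$ has constant Fourier coefficient $1$, and its other coefficients have absolute values summing to $1$. Hence on a regular rectangle

$$0\le\mathbf E[R\mid\Gamma]\le(1-1/Q)^{-25b}(1+Q^{-3})^L\le1.01.$$

So $-\delta/100\le\mathbf E[\psi\mid\Gamma]\le\delta$. Since also $|\psi|\le e^{14b}$, condition (4) holds. Now $\eta/8\ge\varepsilon$, and $10^{-4}b^{-5/2}\delta^{-1/2}\ge(\varepsilon n)^{-1/2}$ for large $n$. Theorem 4.1 completes the proof. ■

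## 6 Discussion

Over the uniform distribution a conjunction evolves in a number of generations comparable to the length of its description. We have shown that, for a process that must handle all distributions, this number can be superpolynomially larger, even with arbitrary quasi-polynomial population and sample sizes. This adds an impediment to those listed in [1]. Selection may have many variants to choose from and may measure them accurately, while its choices reflect the environment and say almost nothing useful about the target.

The proofs use the selection rule only through Proposition 3.1. They therefore apply also to a randomized algorithm that makes $g$ correlational statistical queries of tolerance $1/s$. Answering each query by rounding to a randomly shifted grid of spacing $1/s$, clipped to $[-1,1]$, gives a random selection tree with $p=1$ and with the stability property (ii). So at accuracy $1/n$, and for any inverse quasi-polynomial tolerance, conjunctions require $n^{\Omega(\log n/(\log\log n)^2)}$ such queries. The bound of [2] becomes vacuous once the tolerance is below $n^{-C\log n}$ for a suitable constant $C$.

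Several questions remain. We have no matching upper bound on the number of generations, and our results say nothing about constant $\varepsilon$. We do not know whether the superpolynomial bound extends to the exponential resources allowed in Proposition 5.2. The restriction comes from the construction of the modules, so a better concealed family would extend the range through Theorem 4.1. Finally, we have assumed a single surviving lineage, independent samples and the correlation measure of performance. Models with recombination among many survivors, with a sample shared by all variants, or with nonlinear loss are not covered.
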